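# Exact separation of sparse-edge cartoons from spread textures by the low patch-rank model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The low patch-rank model splits an image into a cartoon and a texture by minimizing total variation plus the nuclear norm of a patch matrix. Several variants of ADMM provably converge to a minimizer. We study when that minimizer is the true decomposition, for non-overlapping patches and periodic boundary conditions. We assume that the texture patterns oscillate and are spread over the patches, that edges recur at any one position in only a small fraction of the patches, and that the weight lies in a specified window. The noiseless model is then exact whenever an oracle that knows the texture patterns succeeds with a fixed margin, and it fails whenever the oracle fails with that margin.

For random textures with zero-mean patches, this gives exact separation with high probability from all cartoons whose edge set $E$ has small density in every patch and at every position and satisfies $|E|\,k\log^3 n\le cn$. Here $k$ is the rank and $n$ is the number of pixels. The rank may be any fixed fraction below one of the patch dimension, if the patches are large and numerous enough. The bound on $|E|k$ is optimal up to the logarithmic factor. We also bound the error under noise, invertible blur and missing pixels, counting missing pixels as edges.

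**Key words.** image decomposition, low patch-rank model, total variation, nuclear norm, exact recovery.

## 1 Introduction.

A basic task in imaging is to write an image as a piecewise constant cartoon $u$ plus an oscillating texture $v$ [1]. We study the low patch-rank model of Schaeffer and Osher [2]:

$$\min_{u,v}\ \mathrm{TV}(u)+\tau\|\mathcal Pv\|_*+\lambda\|\mathcal K(u+v)-f\|^2. \tag{1}$$

Images are real functions on $\mathbb Z_N^2$, where $N=rM$ and $r,M\ge2$, and TV is the isotropic total variation. The map $\mathcal P$ cuts an image of $n=N^2$ pixels into $m=M^2$ disjoint square patches of $p=r^2$ pixels and stores them as the columns of a $p\times m$ matrix. The operator $\mathcal K$ is linear, $\tau>0$, and $\lambda=\infty$ stands for the constraint $\mathcal K(u+v)=f$. For a cartoon $u_0$ and a texture $v_0$ observed without degradation, the model becomes

$$\min_{u,v}\ \mathrm{TV}(u)+\tau\|\mathcal Pv\|_*\qquad s.t.\quad u+v=u_0+v_0. \tag{2}$$

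The model (1) is a standard application of multi-block splitting methods. Han et al. [3] solved it by a partial splitting augmented Lagrangian method. Chang et al. [4] solved it by a prediction-correction-based ADMM (PCB-ADMM) and judged the output by the correlation between $u$ and $v$. Related models appear in [5, 6]. The convergence theorems for these methods do not say whether the limit is $(u_0,v_0)$, and we know of no exact recovery theorem for (2).

The closest guarantees in imaging concern other models. Kutyniok [7] proved asymptotic separation of cartoon and texture when a dictionary is given for each. Cai et al. [8] analysed inpainting by low rank patch matrix completion, with no cartoon to separate. Peng et al. [9] separated a sparse matrix from one that is both low rank and smooth.

Problem (2) also resembles robust principal component analysis (RPCA). The theorem of Candès et al. [10] requires a random support, whereas edges lie along curves. The deterministic theorems of Chandrasekaran et al. [11] and Hsu et al. [12] allow a fraction of order $1/k$ of each row and column to be corrupted, where $k$ is the rank. One straight edge fills a fraction $1/r$ of a patch, so a condition of this kind would confine the rank to $O(\sqrt p)$. Outlier pursuit [13] tolerates whole corrupted columns but does not recover them.

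Let $\mathcal Pv_0=U\Sigma V^T$ be a reduced singular value decomposition of rank $k\ge1$. Let $\mathcal U\subset\mathbb R^p$ and $\mathcal V\subset\mathbb R^m$ be the ranges of $U$ and $V$. For a patch $\varphi$, the vector $D\varphi$ lists the differences between adjacent pixels inside the patch. Patches are indexed by $a\in\mathbb Z_M^2$. With $e_1,e_2$ the coordinate vectors, put $(S_\nu y)_a=y_{a+e_\nu}$ and $\overline{\mathcal V}=\mathcal V+S_1\mathcal V+S_2\mathcal V$.

**Assumption 1** *There are $\kappa,\beta\in(0,1]$ such that*

*(a) (oscillation) $\|D\varphi\|_1\ge\kappa r\|\varphi\|$ for all $\varphi\in\mathcal U$;*

*(b) (spread) $\|y_S\|\le\frac{\kappa}{36}\|y\|$ for all $y\in\overline{\mathcal V}$ and all sets $S$ of at most $\beta m$ patches.*

Here $\|\cdot\|$ is the Euclidean norm and $y_S$ is the restriction of $y$ to $S$.

Our main result, Theorem 1, compares (2) with an oracle that is given $\mathcal U$. Suppose that Assumption 1 holds, that no position carries an edge in more than a small fraction of the patches, and that $\tau$ lies in the window (11). Then (2) and the oracle succeed or fail together, apart from cases close to the oracle's own threshold. The admissible fraction has no separate dependence on the rank.

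For large random textures, Theorem 3 reaches rank $(1-\varepsilon)p$ when $m$ is a large multiple of $p$. It covers all edge sets with small density in each patch and position and with $|E|k\log^3n\le cn$. Theorem 4 shows that this trade-off is optimal up to the logarithm.

We use a robust null space argument, as in compressed sensing [14]. The key step, Lemma 4, separates heavy rows and columns from light ones. This device comes from the analysis of product codes [15, 16].

Section 2 introduces the oracle problem, and Section 3 proves the recovery theorems. Section 4 applies them to three classes of textures and establishes the limits of the model. Section 5 concludes.

## 2 The model and its oracle

### 2.1 Notations

Write a pixel as $x=ra+i$, with patch $a$ and position $i\in\{0,\dots,r-1\}^2$. We identify an image with its patch matrix, so rows are positions and columns are patches. For matrices, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms.

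Let $\nabla h(x)=(h(x+e_\nu)-h(x))_{\nu=1,2}$. For a set $E$ of pixels put $\mathrm{TV}_E(h)=\sum_{x\in E}\|\nabla h(x)\|$, so that TV is the sum over all pixels. We regard $\nabla h$ as a $2p\times m$ matrix with rows $(i,\nu)$. A row is *inner* if $i+e_\nu$ lies in the same patch, and the inner rows form $Dh$. We have

$$\mathrm{TV}(h)\le\|\nabla h\|_1\le\sqrt2\,\mathrm{TV}(h),\qquad \mathrm{TV}_E(h)\le\sqrt{|E|}\,\|\nabla h\|,\qquad \|\nabla h\|\le\sqrt8\,\|h\|\le3\|h\|. \tag{3}$$

Two facts follow from the definition.

- (F1) If $h$ is supported on a set $A$ of columns, then $\nabla h$ is supported on the columns $A^+=A\cup(A-e_1)\cup(A-e_2)$.
- (F2) If the rows of $h$ lie in $\mathcal V$, then the rows of $\nabla h$ lie in $\overline{\mathcal V}$.

For a rectangle $Q$ with sides at most $\ell$, let $\bar h$ be the mean of $h$ on $Q$. Let $\mathrm{var}_Q(h)$ be the sum of the absolute differences over adjacent pairs in $Q$. Then

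$$\sum_{x\in Q}|h(x)-\bar h|\le\ell\,\mathrm{var}_Q(h),\qquad \sum_{x\in Q'}|h(x)-\bar h|\le\mathrm{var}_Q(h), \tag{4}$$

where in the second inequality $Q$ is a square and $Q'$ is a horizontal or vertical line of $Q$. To see this, bound $|h(x)-h(y)|$ by the variation on the vertical line through $x$ plus that on the horizontal line through $y$. Then average over $y\in Q$ and sum over $x$. For vertical $Q'$, exchange the two directions.

The *edge set* of $u_0$ is $\{x:\nabla u_0(x)\ne0\}$. A set of pixels is *$\delta$-scattered* if it has at most $\delta m$ pixels at each position. It is *$\delta$-thin* if it also has at most $\delta p$ pixels in each patch.

Put $\Lambda=UV^T$ and $h^\perp=(I-UU^T)h(I-VV^T)$. The directional derivative of the nuclear norm at $v_0$ along $h$ is $\langle\Lambda,h\rangle+\|h^\perp\|_*$ [17]. Let $\omega\in(0,\infty]$ be the least constant such that

$$|\langle\Lambda,h\rangle|\le\omega\,\mathrm{TV}(h)\quad\text{for all }h.$$

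Thus $\omega$ is Meyer's $G$-norm [1] of $\Lambda$. When $\omega$ is finite, convexity gives

$$\|v_0+h\|_*-\|v_0\|_*\ge\|h^\perp\|-\omega\,\mathrm{TV}(h). \tag{5}$$

### 2.2 The oracle problem

Let $\mathcal X$ be the space of images all of whose patches lie in $\mathcal U$. An oracle that knows $\mathcal U$ can solve

$$\min\ \mathrm{TV}(u)\qquad s.t.\quad u+v=u_0+v_0,\quad v\in\mathcal X. \tag{6}$$

Let $E$ be the edge set of $u_0$, and let $\xi=\nabla u_0/\|\nabla u_0\|$ pointwise on $E$. The directional derivative of TV is

$$\mathrm{TV}'(u_0;h)=\sum_{x\in E}\langle\xi(x),\nabla h(x)\rangle+\mathrm{TV}_{E^c}(h).$$

Define the *oracle margin* by

$$\mu(u_0)=\inf\{\mathrm{TV}'(u_0;X):\ X\in\mathcal X,\ \mathrm{TV}(X)=1\}\in[-1,1].$$

By convexity, $(u_0,v_0)$ solves (6) if and only if $\mu(u_0)\ge0$.

**Lemma 1** *If $(u_0,v_0)$ solves (2), then $\mathrm{TV}'(u_0;X)\ge\tau\langle\Lambda,X\rangle$ for all $X\in\mathcal X$. In particular, $\mu(u_0)\ge-\tau\omega$ and $\tau\le\sqrt{8n/k}$.*

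Proof. Differentiate the objective along $(u_0+tX,v_0-tX)$ and use $X^\perp=0$. This gives the first two claims. For $X=\Lambda$ we get $\tau k\le\mathrm{TV}(\Lambda)\le\sqrt{8nk}$ from (3). □

**Lemma 2** *Let Assumption 1(a) hold, and let $E$ have at most $\kappa^2p/768$ pixels in each patch. Then $\mathrm{TV}_E(X)\le\frac14\mathrm{TV}(X)$ on $\mathcal X$. Hence $\mu(u_0)\ge\frac12$ whenever the edge set of $u_0$ lies in $E$.*

Proof. Write $X$ as the sum of its single-column images $X_a$. By (F1), $\nabla X_a$ meets at most $\kappa^2p/256$ pixels of $E$. So (3) gives $\mathrm{TV}_E(X)\le\frac{\sqrt8}{16}\kappa r\sum_a\|X_a\|$. On the other hand, $\mathrm{TV}(X)\ge\frac1{\sqrt2}\|DX\|_1\ge\frac1{\sqrt2}\kappa r\sum_a\|X_a\|$. The last claim follows from $\mathrm{TV}'(u_0;X)\ge\mathrm{TV}(X)-2\mathrm{TV}_E(X)$. □

## 3 Recovery analysis

Assumption 1 is in force throughout this section, and $b=\min\{\beta/4,\ \kappa^2/72\}$.

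**Lemma 3** *Let $\varphi\in\mathcal U$ and $y\in\overline{\mathcal V}$.*

*(i). After deleting at most $2bp$ entries, $D\varphi$ has Euclidean norm at least $\frac\kappa3\|\varphi\|$.*

*(ii). After deleting at most $4bm$ entries, $y$ has Euclidean norm at least $\frac12\|y\|$.*

*(iii). After deleting at most $3bm$ entries, $y$ has $l_1$-norm at least $\frac12\sqrt{bm}\,\|y\|$.*

Proof. (i). The deleted entries have $l_1$-norm at most $3\sqrt{2bp}\,\|\varphi\|\le\frac12\kappa r\|\varphi\|$. The others therefore have $l_1$-norm at least $\frac12\kappa r\|\varphi\|$, and there are at most $2p$ of them.

(ii). This follows from Assumption 1(b).

(iii). Let $g$ be the $l_1$-norm of the remaining entries. At most $bm$ of them exceed $g/(bm)$ in modulus, and the rest have squared Euclidean norm at most $g^2/(bm)$. Now apply (ii). □

The next lemma describes an image whose gradient is nearly sparse and whose component $h^\perp$ is small.

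**Lemma 4** *Let $0<s\le b^2n$. Let $\Gamma$ be a set of at most $s$ entries of $\nabla h$, and put $\Delta=\|(\nabla h)_{\Gamma^c}\|+3\|h^\perp\|$. Then*

$$\nabla h=\nabla X+W+F,$$

*where $X\in\mathcal X$ has at most $s/(bp)$ nonzero columns, $W$ has at most $s/(bm)$ nonzero rows, all lying in $\overline{\mathcal V}$, and $\|F\|\le165\Delta/\kappa$.*

Proof. Call a column *heavy* if it contains more than $bp$ entries of $\Gamma$. Call a row of $\nabla h$ *heavy* if it contains more than $bm$ entries of $\Gamma$. All other rows and columns are *light*. There are at most $s/(bp)\le bm$ heavy columns and at most $s/(bm)\le bp$ heavy rows.

Let $\Pi$ be the diagonal $m\times m$ projection onto the light columns. By Lemma 3(ii), $V^T\Pi V$ is invertible. Define

$$X_1=UU^Th\left(I-\Pi V(V^T\Pi V)^{-1}V^T\right),\qquad X'=X_1\Pi,\qquad X=X_1-X',\qquad Y=h-h^\perp-X_1.$$

Then $h=X+X'+Y+h^\perp$. Both $X$ and $X'$ lie in $\mathcal X$, with $X$ supported on the heavy columns and $X'$ on the light ones. Direct multiplication gives $X'V=0$. Since $h-h^\perp=UU^Th+(I-UU^T)hVV^T$, the rows of $Y$ lie in $\mathcal V$.

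We first bound $X'$. Let $D'$ consist of the light rows of $D$, and put $B=D'(X'+Y)$. Let $B_1$ be the part of $B$ lying in light columns and outside $\Gamma$. On light columns $B$ agrees with $D'h-D'h^\perp$, so $\|B_1\|\le\Delta$.

Each row of $B-B_1$ has at most $2bm$ nonzero entries. Assumption 1(b) and duality therefore give $\|(B-B_1)V\|\le\frac\kappa{36}\|B\|$. Because $X'V=0$, we have $D'Y=BVV^T$. Hence

$$\|D'Y\|\le\frac\kappa{36}\left(3\|X'\|+\|D'Y\|\right)+\Delta,\qquad\text{and so}\qquad\|D'Y\|\le\frac\kappa6\|X'\|+2\Delta.$$

In a light column, at most $2bp$ inner entries lie in $\Gamma$ or in a heavy row. On its other inner entries, $DX'$ agrees with $B_1-D'Y$. Applying Lemma 3(i) to each light column, we obtain

$$\frac\kappa3\|X'\|\le\|B_1\|+\|D'Y\|\le\frac\kappa6\|X'\|+3\Delta.$$

Thus $\|X'\|\le18\Delta/\kappa$.

Next split $\nabla Y=W+W'$ into its heavy and light rows. By (F2), all these rows lie in $\overline{\mathcal V}$. By (F1), $\nabla X$ is supported on at most $3bm$ columns. Outside those columns, $\nabla Y=\nabla h-\nabla X'-\nabla h^\perp$. From each light row, delete those columns and the entries of $\Gamma$. Lemma 3(ii) then gives

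$$\|W'\|\le2\left(\Delta+3\|X'\|\right).$$

Finally, $F=\nabla X'+W'+\nabla h^\perp$ satisfies $\|F\|\le9\|X'\|+3\Delta\le165\Delta/\kappa$. □

We can now replace an arbitrary perturbation by one that is available to the oracle.

**Lemma 5** *For every $\eta>0$ there are $\delta,C_1>0$, depending only on $\kappa,\beta,\eta$, with the following property. For every $\delta$-scattered set $E$ and every image $h$, some $X\in\mathcal X$ satisfies*

$$\mathrm{TV}_E(h-X)\le R(h),\qquad\mathrm{TV}(X)\le\mathrm{TV}(h)+R(h), \tag{7}$$

*where $R(h)=\eta\,\mathrm{TV}(h)+C_1\sqrt{|E|}\,\|h^\perp\|$.*

Proof. Put $g=\|\nabla h\|_1$. If $E$ is empty or $g=0$, take $X=0$. Otherwise let $L\ge2$ be an integer, to be chosen below. Set $\delta'=L^L\delta$ and require $\delta'\le b^2$.

Let $t_j=g/(|E|L^j)$. The intervals $(t_{j+1},t_j]$ for $0\le j<L$ are disjoint. So for some such $j$, the entries of $\nabla h$ with modulus in $(t_{j+1},t_j]$ have $l_1$-norm at most $g/L$. Put $s=|E|L^j$, and let $\Gamma$ be the set of entries of modulus greater than $t_j$. Since $|E|\le\delta n$, we have

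$$|\Gamma|\le s\le\delta'n,\qquad\|(\nabla h)_{\Gamma^c}\|^2\le t_j\frac gL+t_{j+1}g=\frac{2g^2}{Ls}.$$

Take $X,W,F$ from Lemma 4, and put $\phi=\sqrt{s/b}\,\|F\|$. Then

$$\phi\le\frac{165}{\kappa\sqrt b}\left(g\sqrt{2/L}+3L^{L/2}\sqrt{|E|}\,\|h^\perp\|\right). \tag{8}$$

Let $A$ be the set of nonzero columns of $X$, so that $|A^+|\le3s/(bp)\le3bm$. Outside $A^+$ we have $W=\nabla h-F$. The nonzero rows $W_l$ of $W$ contain at most $s/b$ entries in all. Lemma 3(iii) and the Cauchy–Schwarz inequality give

$$\tfrac12\sqrt{bm}\sum_l\|W_l\|\le g+\phi. \tag{9}$$

Let $E^+$ be the union of $E$ and all patches in $A^+$. It has at most $|E|+3s/b\le4s/b$ pixels. At each position it has at most $\delta m+3s/(bp)\le4\delta'm/b$ pixels. Since $\nabla(h-X)=W+F$, it follows from (9) that

$$\mathrm{TV}_{E^+}(h-X)\le\sqrt{4s/b}\,\|F\|+\sqrt{4\delta'm/b}\sum_l\|W_l\|\le2\phi+\frac{4\sqrt{\delta'}}b(g+\phi)\le6\phi+\frac{4\sqrt{\delta'}}b\,g. \tag{10}$$

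Recall that $g\le\sqrt2\,\mathrm{TV}(h)$. By (8), we can choose first $L$ large and then $\delta$ small so that the right side of (10) is at most $R(h)$, with $C_1=2970L^{L/2}/(\kappa\sqrt b)$.

The first inequality in (7) follows because $E\subset E^+$. The second follows because $\nabla X$ vanishes outside $E^+$. □

**Theorem 1** *For $\kappa,\beta,\gamma\in(0,1]$ there are $\delta,C>0$, depending only on these numbers, such that the following holds. Let $v_0$ satisfy Assumption 1, let the edge set $E$ of $u_0$ be $\delta$-scattered, and let $\tau>0$ satisfy*

$$C\sqrt{|E|}\le\tau\le\frac\gamma{2\omega}. \tag{11}$$

*(i). If $\mu(u_0)\ge\gamma$, then $(u_0,v_0)$ is the unique solution of (2).*

*(ii). If $\mu(u_0)\le-\gamma$, then $(u_0,v_0)$ is not a solution of (2).*

Proof. Part (ii) follows from Lemma 1. For (i), take $\delta$ and $C_1$ from Lemma 5 with $\eta=\gamma/12$, and put $C=3C_1$. Define

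$$\Psi(h)=\sum_{x\in E}\big(\langle\xi(x),\nabla h(x)\rangle-\|\nabla h(x)\|\big),$$

so that $\mathrm{TV}'(u_0;h)=\Psi(h)+\mathrm{TV}(h)$. Given $h$, choose $X$ as in (7). Then $|\Psi(h)-\Psi(X)|\le2R(h)$, and therefore

$$\begin{aligned}\mathrm{TV}'(u_0;h)-\gamma\,\mathrm{TV}(h)&=\Psi(h)+(1-\gamma)\mathrm{TV}(h)\\&\ge\Psi(X)+(1-\gamma)\mathrm{TV}(X)-3R(h)\ \ge\ -3R(h).\end{aligned}$$

The last step uses $\mu(u_0)\ge\gamma$. Apply this to $-h$, use the convexity of TV, and add $\tau$ times (5). By (11),

$$\mathrm{TV}(u_0-h)+\tau\|v_0+h\|_*\ge\mathrm{TV}(u_0)+\tau\|v_0\|_*+\frac\gamma4\mathrm{TV}(h).$$

Thus $(u_0,v_0)$ is a solution, and any solution $(u_0-h,v_0+h)$ has constant $h$.

For such a solution, $\mathrm{TV}(u_0-h)=\mathrm{TV}(u_0)$. Also $\langle\Lambda,h\rangle=0$, because $\omega$ is finite. Hence

$$\|v_0+h\|_*=\|v_0\|_*=\langle\Lambda,v_0+h\rangle.$$

Every pair $(\varphi,y)$ of unit singular vectors of $v_0+h$ with positive singular value must then satisfy $\varphi^TUV^Ty=1$. This forces $\varphi\in\mathcal U$. So the columns of $h$ are constant vectors in $\mathcal U$, and Assumption 1(a) gives $h=0$. □

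We turn to the full model (1) and allow two kinds of operator $\mathcal K$. The first is an invertible operator, such as a blur, with least singular value $\sigma$. The second is the restriction to a set of observed pixels, for which we put $\sigma=1$.

**Theorem 2** *There are $\delta,C>0$, depending only on $\kappa$ and $\beta$, such that the following holds. Let $v_0$ satisfy Assumption 1, let $E$ be $\delta$-thin, and let $\tau>0$ satisfy $C\sqrt{|E|}\le\tau\le1/(4\omega)$. If pixels are missing, suppose that $E$ contains every $x$ for which $x$, $x+e_1$ or $x+e_2$ is missing.*

*Let $f=\mathcal K(u_0+v_0+w)+z$ with $u_0,w,z$ arbitrary, and let $\lambda\in(0,\infty]$. Then every minimizer $(u,v)$ of (1) satisfies*

$$\mathrm{TV}(v-v_0-w)\le16\left(\mathrm{TV}_{E^c}(u_0)+\tau\|w\|_*+\frac{3N}\sigma\|z\|+\frac{9n}{2\lambda\sigma^2}\right). \tag{12}$$

*If $\lambda=\infty$, $w=0$, $z=0$ and the edge set of $u_0$ lies in $E$, then $v=v_0$ at every pixel and $\mathcal Ku=\mathcal Ku_0$.*

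Proof. Use the constants of Theorem 1 for $\gamma=\frac12$, decreasing $\delta$ so that $\delta\le\kappa^2/768$. Lemma 2 and (7) give $\mathrm{TV}_E(h)\le\frac14\mathrm{TV}(h)+\frac54R(h)$, where $\eta=1/24$. Together with (5), this yields

$$\mathrm{TV}(h)-2\mathrm{TV}_E(h)+\tau\left(\|v_0+h\|_*-\|v_0\|_*\right)\ge\tfrac18\mathrm{TV}(h)\quad\text{for all }h. \tag{13}$$

Put $h=v-v_0-w$ and $u'=u+h$. The pairs $(u,v)$ and $(u',v_0+w)$ have the same sum, so minimality gives

$$\mathrm{TV}(u'-h)+\tau\|v_0+w+h\|_*\le\mathrm{TV}(u')+\tau\|v_0+w\|_*.$$

The triangle inequality gives

$$\begin{aligned}\mathrm{TV}(u'-h)-\mathrm{TV}(u')&\ge\mathrm{TV}(h)-2\mathrm{TV}_E(h)-2\mathrm{TV}_{E^c}(u'),\\ \|v_0+w+h\|_*-\|v_0+w\|_*&\ge\|v_0+h\|_*-\|v_0\|_*-2\|w\|_*.\end{aligned}$$

Combining these with (13), we obtain $\mathrm{TV}(h)\le16\left(\mathrm{TV}_{E^c}(u')+\tau\|w\|_*\right)$.

Let $d=u'-u_0$, so that $\mathcal Kd=\mathcal K(u+v)-f+z$. For both kinds of operator, (3) gives $\mathrm{TV}_{E^c}(d)\le3N\|\mathcal Kd\|/\sigma$. In the second case this holds because gradients outside $E$ involve only observed pixels.

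For finite $\lambda$, optimality in $u$ gives $2\lambda\mathcal K^*(f-\mathcal K(u+v))\in\partial\,\mathrm{TV}(u)$. Since TV is $3N$-Lipschitz,

$$\|\mathcal K(u+v)-f\|\le\frac{3N}{2\lambda\sigma}.$$

This also holds for $\lambda=\infty$, and (12) follows.

In the exact case $\mathcal Kd=0$, so the edge set of $u'$ lies in $E$. The pair $(u,v)$ solves (2) with $u'$ in place of $u_0$. Lemma 2 and Theorem 1 give $(u,v)=(u',v_0)$. □

**Remark 1** *By [4, Theorem 1 and Section 4.2], the texture iterates of PCB-ADMM with correction step size in $(0,1)$ converge to the texture of a minimizer of (1). For $\lambda=\infty$, the data constraint is placed in the third block. In the exact case of Theorem 2, these iterates therefore converge to the true texture, including at the missing pixels.*

## 4 Applications and sharpness

### 4.1 Fixed patch size

When the patch size is fixed and the image grows, any space of zero-mean patterns is allowed.

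**Corollary 1** *Fix $r$, a nonzero space $\mathcal U$ of zero-mean patches, and $\rho\ge1$. Consider a sequence of images with $m\to\infty$ whose textures have column space $\mathcal U$ and satisfy $\|y\|_\infty\le\rho\|y\|/\sqrt m$ on $\overline{\mathcal V}$. Suppose that the edge sets and weights satisfy $\sqrt{|E|}/\tau\to0$ and $\tau/\sqrt m\to0$.*

*If $\liminf\mu(u_0)>0$, then $(u_0,v_0)$ is eventually the unique solution of (2). If $\limsup\mu(u_0)<0$, then it is eventually not a solution.*

Proof. Since $D$ is injective on $\mathcal U$, Assumption 1(a) holds with a fixed $\kappa$. Assumption 1(b) holds with $\beta=(\kappa/(36\rho))^2$. Each column of $\Lambda$ has mean zero and Euclidean norm at most $\rho/\sqrt m$, so (4) gives $\omega\le\sqrt2\,r\rho/\sqrt m$. Also $|E|=o(m)$. Hence Theorem 1 applies eventually, for any fixed $\gamma$. □

### 4.2 Periodic textures

Periodic textures tolerate a positive density of edges and missing pixels. The period need not divide the patch size.

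**Corollary 2** *Let $v_0\ne0$ have mean zero and period $q$ in both coordinates, where $q$ divides $N$ and $q\le r$. Suppose that $q$ divides $r$ or is coprime to $r$. Then there is $\delta>0$, depending only on $q$, such that Theorem 2 applies with $\tau=N/(36q^5)$ to every $\delta$-thin set $E$.*

Proof. Every $\varphi\in\mathcal U$ is $q$-periodic and sums to zero on each $q\times q$ cell. In particular $k\le q^2$. A patch contains $j^2$ disjoint cells, where $j=\lfloor r/q\rfloor\ge r/(2q)$. If $\varphi_0$ is the restriction of $\varphi$ to one cell, then $\|\varphi\|\le2j\|\varphi_0\|$. By (4),

$$\|D\varphi\|_1\ge j^2\|\varphi_0\|_1/q\ge r\|\varphi\|/(4q^2).$$

So Assumption 1(a) holds with $\kappa=1/(4q^2)$.

Let $q'=1$ if $q$ divides $r$, and $q'=q$ otherwise. Then $q'$ divides $M$, and all vectors in $\overline{\mathcal V}$ are $q'$-periodic. So Assumption 1(b) holds with $\beta=(\kappa/(36q))^2$.

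Each entry of $\Lambda$ is repeated at least $n/(4q^4)$ times, and $\|\Lambda\|^2=k$. Hence $\|\Lambda\|_\infty\le2q^3/N$.

Tile the image by squares $Q$ of $q'\times q'$ patches. We claim that $\Lambda$ sums to zero on each $Q$. If $q$ divides $r$, this is clear. In the coprime case $ra$ runs through all residues modulo $q$, so the patches of $v_0$ in $Q$ add up to zero. The same is then true of $\Lambda=U\Sigma^{-1}U^Tv_0$.

In estimating $\langle\Lambda,h\rangle$ on $Q$, we may therefore subtract from $h$ its mean on $Q$. By (4), the full cells of the patches contribute at most $q\|\Lambda\|_\infty\mathrm{var}_Q(h)$. The other pixels lie on at most $2q^2$ lines of $Q$, and each line contributes at most $\|\Lambda\|_\infty\mathrm{var}_Q(h)$. Summing over $Q$ gives $\omega\le9q^5/N$, so $\tau\le1/(4\omega)$.

Finally, $C\sqrt{|E|}\le C\sqrt\delta\,N\le\tau$ for small $\delta$. □

### 4.3 Random textures

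Let $\mathbf 1^\perp\subset\mathbb R^p$ be the space of zero-mean patches. We use three standard estimates, each valid for $t>0$.

- (G1) [18] Let $\mathcal S$ be a closed subset of the unit sphere, with Gaussian width $w(\mathcal S)=\mathbb E\sup_{\varphi\in\mathcal S}\langle g,\varphi\rangle$. A uniformly random subspace of codimension $\ell$ misses $\mathcal S$ with probability at least $1-\exp(-t^2/2)$ if $w(\mathcal S)+t<\sqrt{\ell-1}$.
- (G2) [19] A standard Gaussian $a\times a'$ matrix has operator norm at most $\sqrt a+\sqrt{a'}+t$. If $a\ge a'$, its least singular value is at least $\sqrt a-\sqrt{a'}-t$. Each bound fails with probability at most $\exp(-t^2/2)$.
- (G3) A coordinate of a uniformly random unit vector in $\mathbb R^d$ exceeds $t$ in modulus with probability at most $2\exp(-dt^2/2)$.

**Theorem 3** *For every $\varepsilon\in(0,1)$ there are $\delta,c,c',r_0>0$ such that the following holds. Let $r\ge r_0$ and $1\le k\le\min\{(1-\varepsilon)p,\ cm\}$. Let $U$ and $V$ be independent, uniformly distributed orthonormal $k$-frames in $\mathbf 1^\perp$ and $\mathbb R^m$. Put*

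$$v_0=U\Sigma V^T,\qquad\tau=c'\sqrt{n/(k\log^3n)},$$

*where $\Sigma$ is any positive diagonal matrix. With probability at least $1-\exp(-cp)-2\exp(-cm)-1/n$, Theorem 2 applies simultaneously to all $\delta$-thin sets $E$ with*

$$|E|\,k\log^3n\le cn. \tag{14}$$

*In particular, $(u_0,v_0)$ is then the unique solution of (2) for every cartoon with such an edge set.*

Proof. *Oscillation.* Put $\ell=\lceil16/\sqrt\varepsilon\,\rceil$ and $\kappa=\ell^{-3}$. Let

$$\mathcal S=\{\varphi\in\mathbf 1^\perp:\ \|\varphi\|=1,\ \|D\varphi\|_1\le\kappa r\}.$$

Partition the patch into $\lceil r/\ell\rceil^2$ rectangles with sides at most $\ell$. Write $\varphi\in\mathcal S$ as $\varphi_0+\varphi_1$, where $\varphi_0$ is the average of $\varphi$ on each rectangle. Both parts have norm at most one, and $\|\varphi_1\|_1\le\ell\kappa r$ by (4).

The part $\varphi_0$ contributes at most $\lceil r/\ell\rceil$ to the width. Since $|g_i|\le\ell+g_i^2/\ell$, we also have

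$$\langle g,\varphi_1\rangle\le\ell\|\varphi_1\|_1+\ell^{-1}\Big(\sum_ig_i^4\Big)^{1/2}.$$

Therefore $w(\mathcal S)\le1+4r/\ell\le1+\sqrt\varepsilon\,r/4$. The codimension of $\mathcal U$ in $\mathbf 1^\perp$ is at least $\varepsilon p-1$. For large $r$, (G1) with $t=\sqrt\varepsilon\,r/2$ gives Assumption 1(a), except with probability $\exp(-\varepsilon p/8)$.

*Spread.* Realize $\mathcal V$ as the range of a standard Gaussian $m\times k$ matrix $G$. Then $\overline{\mathcal V}$ is the range of $H=[G,\ S_1G,\ S_2G]$.

Consider the rows $a$ of $H$ whose two coordinates are even and at most $M-2$. They form a standard Gaussian matrix with $\lfloor M/2\rfloor^2\ge m/9$ rows and $3k$ columns. For small $c$, (G2) shows that the least singular value of $H$ is at least $\sqrt m/6$, except with probability $\exp(-m/288)$.

There are at most $(3/\beta)^{\beta m}$ sets of $\lfloor\beta m\rfloor$ rows of $G$. Apply (G2) to each with $t=2\sqrt{\beta m\log(3/\beta)}$. Except with a further probability $\exp(-\beta m)$, all $y\in\overline{\mathcal V}$ and all sets $S$ with $|S|\le\beta m$ satisfy

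$$\|y_S\|\le6\sqrt3\left(\sqrt c+\sqrt\beta+2\sqrt{\beta\log(3/\beta)}\right)\|y\|.$$

This is Assumption 1(b) once $c$ and $\beta$ are small in terms of $\kappa$.

*The constant $\omega$.* Let $T=D(D^TD)^\dagger$, where $\dagger$ denotes the pseudoinverse. The columns of $\Lambda$ lie in $\mathbf 1^\perp$, so $\langle\Lambda,h\rangle=\langle T\Lambda,Dh\rangle$. Hence $\omega\le\sqrt2\,\|T\Lambda\|_\infty$.

The orthonormal cosine eigenvectors $\chi_j$ of $D^TD$, for $j\in\{0,\dots,r-1\}^2$, have eigenvalues

$$\zeta_j=4\sin^2\frac{\pi j_1}{2r}+4\sin^2\frac{\pi j_2}{2r}\ge\frac{4\|j\|^2}p,$$

and they satisfy $\|D\chi_j\|_\infty^2\le4\zeta_j/p$. So each row of $T$ has squared norm at most $\sum_{j\ne0}\|j\|^{-2}=O(\log r)$.

Given $V$, each column of $\Lambda$ is uniform on a sphere in $\mathbf 1^\perp$ whose radius is the norm of the corresponding row of $V$. Apply (G3) with $t=\sqrt{8\log n/d}$, first to the entries of $V$ and then, conditionally on $V$, to the entries of $T\Lambda$. There are at most $3n$ entries in all. Except with probability $1/n$, we obtain

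$$\omega\le C_0\sqrt{k\log^3n/n}$$

with an absolute constant $C_0$.

Take $\delta$ and $C$ from Theorem 2, put $c'=1/(4C_0)$, and decrease $c$ so that $c\le\min\{(c'/C)^2,\ \varepsilon/8,\ \beta,\ 1/288\}$. Then (14) implies $C\sqrt{|E|}\le\tau\le1/(4\omega)$. □

For example, suppose that the edges meet $O(M)$ patches in $O(r)$ pixels each, as a bounded number of straight segments do. Then $E$ is $\delta$-thin for large $r$ and $M$, and (14) allows $k$ up to order $N/\log^3N$. If also $p=o(N/\log^3N)$, every rank up to $(1-\varepsilon)p$ is covered.

### 4.4 Limits of the model

The following obstructions apply to every texture, with or without Assumption 1.

**Theorem 4** *Let $v_0$ have patch rank $k\ge1$.*

*(i). If $\delta\in(0,1]$ and $k\ge300/\delta^2$, there is a cartoon $u_0$ with a $\delta$-thin edge set and $|E|k\le48n$ such that $(u_0,v_0)$ solves (2) for no $\tau>0$.*

*(ii). There is a cartoon $u_0$ with $|E|\le3(p-k+1)$ such that $(u_0,v_0)$ solves (2) for no $\tau>0$.*

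Proof. (i). Since $p,m\ge k$, we have $\lfloor\delta p/3\rfloor\lfloor\delta m/3\rfloor\ge\delta^2n/36>8n/k$. Increasing a positive integer by one at most doubles it. So there are positive integers $d_1\le\delta p/3$ and $d_2\le\delta m/3$ with

$$8n/k<d_1d_2\le16n/k.$$

At least $p/3$ positions have a first coordinate that is even and at most $r-2$. Choose $d_1$ of them and any $d_2$ patches, and let $u_0$ be the indicator of the product set. Its edge set lies in three translates of this set. Hence it is $\delta$-thin, and $|E|\le3d_1d_2\le48n/k$.

On the support of $u_0$ we have $u_0(x+e_1)=0$, so $\mathrm{TV}(u_0)\ge d_1d_2$. Also $\|u_0\|_*=\sqrt{d_1d_2}$. If $(u_0,v_0)$ solved (2), comparison with $(0,u_0+v_0)$ would give $\mathrm{TV}(u_0)\le\tau\|u_0\|_*$. Then $\tau>\sqrt{8n/k}$, which contradicts Lemma 1.

(ii). By counting dimensions, $\mathcal U$ contains a nonzero vector supported on at most $p-k+1$ positions. Place it in one patch to obtain $u_0\in\mathcal X$, and choose its sign so that $\langle\Lambda,u_0\rangle\le0$. For $X=-u_0$ we have

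$$\mathrm{TV}'(u_0;X)=-\mathrm{TV}(u_0)<0\le\tau\langle\Lambda,X\rangle.$$

By Lemma 1, $(u_0,v_0)$ is not a solution. □

Part (i) shows that (14) is optimal up to the factor $\log^3n$ and constants. By Lemma 2, the oracle still recovers these cartoons when Assumption 1(a) holds and $\delta\le\kappa^2/768$. Part (ii) shows that a fixed edge density per patch can be tolerated only if $k/p$ stays away from one as $p$ grows.

**Remark 2** *The shifts in Assumption 1(b) cannot be omitted. Let $r$ and $M$ be large and even. Let $v_0$ be a $\pm1$ checkerboard on the left half of the image and zero elsewhere, and let $u_0$ be the indicator of that half. Then Assumption 1 holds with $\mathcal V$ in place of $\overline{\mathcal V}$, the edge set is thin, $|E|=2N$, and $\omega=O(1/N)$. However, $\|v_0+tu_0\|_*=\sqrt{1+t^2}\,\|v_0\|_*$, while $\mathrm{TV}(u_0-tu_0)$ decreases linearly. So (2) fails for every $\tau$.*

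## 5 Conclusion.

For oscillating, spread textures, scattered edges and a weight in the window (11), the low patch-rank model is exact whenever an oracle that knows the texture patterns succeeds with a fixed margin. For large random textures and thin edge sets, the model tolerates nearly full patch rank if there are enough patches. The product of rank and edge count may then reach the number of pixels up to a logarithmic factor, and no uniform guarantee can go beyond that order.

The constants from Lemma 5 are far from practical values. Missing pixels are charged to the same budget as edges, which is probably wasteful for random masks. Overlapping patches are not covered.

## References

[1] Y. Meyer, Oscillating Patterns in Image Processing and Nonlinear Evolution Equations, American Mathematical Society, 2001.

[2] H. Schaeffer, S. Osher, A low patch-rank interpretation of texture, SIAM J. Imaging Sci. 6 (2013) 226–262.

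[3] D.R. Han, W.W. Kong, W.X. Zhang, A partial splitting augmented Lagrangian method for low patch-rank image decomposition, J. Math. Imaging Vis. 51 (2015) 145–160.

[4] X.K. Chang, S.Y. Liu, P.J. Zhao, X. Li, Convergent prediction-correction-based ADMM for multi-block separable convex programming, J. Comput. Appl. Math. 335 (2018) 270–288.

[5] S. Ono, T. Miyata, I. Yamada, Cartoon-texture image decomposition using blockwise low-rank texture characterization, IEEE Trans. Image Process. 23 (2014) 1128–1142.

[6] W. Tang, H. He, A robust low-rank prior model for structured cartoon-texture image decomposition with heavy-tailed noise, arXiv:2603.27579, 2026.

[7] G. Kutyniok, Clustered sparsity and separation of cartoon and texture, SIAM J. Imaging Sci. 6 (2013) 848–874.

[8] J.-F. Cai, J.K. Choi, J. Li, G. Yin, Restoration guarantee of image inpainting via low rank patch matrix completion, arXiv:2309.01328, 2023.

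[9] J. Peng, Y. Wang, H. Zhang, J. Wang, D. Meng, Exact decomposition of joint low rankness and local smoothness plus sparse matrices, arXiv:2201.12592, 2022.

[10] E.J. Candès, X. Li, Y. Ma, J. Wright, Robust principal component analysis?, J. ACM 58 (2011) 1–37.

[11] V. Chandrasekaran, S. Sanghavi, P.A. Parrilo, A.S. Willsky, Rank-sparsity incoherence for matrix decomposition, SIAM J. Optim. 21 (2011) 572–596.

[12] D. Hsu, S.M. Kakade, T. Zhang, Robust matrix decomposition with sparse corruptions, IEEE Trans. Inform. Theory 57 (2011) 7221–7234.

[13] H. Xu, C. Caramanis, S. Sanghavi, Robust PCA via outlier pursuit, IEEE Trans. Inform. Theory 58 (2012) 3047–3064.

[14] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[15] I. Dinur, M. Sudan, A. Wigderson, Robust local testability of tensor products of LDPC codes, in: APPROX-RANDOM 2006, Lecture Notes in Comput. Sci. 4110, 304–315.

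[16] G. Kalachev, P. Panteleev, Two-sided robustly testable codes, arXiv:2206.09973, 2022.

[17] G.A. Watson, Characterization of the subdifferential of some matrix norms, Linear Algebra Appl. 170 (1992) 33–45.

[18] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317 (1988) 84–106.

[19] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.
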